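# How Much Robustness Can a Computable Learner Afford?

Claude

*Autonomous unpublished manuscript*

## Abstract

Crook, Morgan, Pauly and Roggenbach showed that one can verify whether a learner's answer survives additions to its training data. We ask whether a learner that actually learns can pass this test. On a non-discrete computable metric space, a computable universally consistent learner can withstand $o(\sqrt n)$ points inserted into a sample of size $n$, and no more. Borel rules reach every budget $o(n)$, so computability has a quadratic price. For two colours and $c\sqrt n$ insertions, the optimal worst-case failure probability is exactly $2\Phi(c)-1$, where $\Phi$ is the standard normal distribution function. We also determine which $\sigma$-compact represented spaces admit a consistent learner at all. The answer is a separation axiom strictly between Hausdorffness and separation by real-valued functions.

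## 1 Introduction

Crook, Morgan, Pauly and Roggenbach [4] use computable analysis to describe verification tasks in Machine Learning (ML). Their classifiers either assign a colour to a point or diverge, and their learners compute classifiers from finite lists of labelled points. One of their operations, robustPoint, confirms that the colour given to a query point cannot be changed by adding a few points to the training data.

A learner that ignores its data passes this test trivially. We therefore combine the test with the standard statistical requirement of *universal consistency*: whatever distribution the data come from, the probability of error should approach the best possible one. Divergence counts as an error. This raises three questions:

- On which spaces is there a consistent learner?
- How many additions to a sample of size $n$ can it withstand?
- Would a rule that need not be computable do better?

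We answer the first two for all represented spaces that are metrizable or $\sigma$-compact. There are exactly three cases.

| Space | Number of additions a consistent learner can withstand |
|---|---|
| discrete | any $o(n)$, and no more |
| non-discrete, satisfying all of Viglino's separation axioms | any $o(\sqrt n)$, and no more |
| failing one of these axioms | no consistent learner exists |

The answer to the third question is yes. On $[0,1]$, for instance, deterministic Borel rules reach every budget $o(n)$, while no oracle takes a learner past $o(\sqrt n)$.

The source of the gap is tie-breaking. Where two colours are equally likely, either answer is correct, but a robust learner must settle on one. A continuous learner cannot respond abruptly to the difference between evidence at the query point and evidence very close to it, and we use this to keep it undecided. Ties are essential: for distributions without them, our learners reach $o(n)$ as well.

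The closest earlier result is due to Hanneke, Karbasi, Mahmoody, Mehalel and Moran [11], who attack deterministic learners using concentration of measure and an intermediate value argument. Their distribution is chosen after the sample size. Ours is fixed while the sample grows, and the first row of the table shows that this changes the problem. To our knowledge, neither the dependence on the topology nor the separation between continuous and Borel rules has been observed before.

We fix our definitions in Section 2. Section 3 states the main theorems and proves their negative parts. Section 4 constructs the matching learners and compares the results with the literature. Section 5 illustrates the conditions on the space, and Section 6 lists what remains open.

## 2 Learning from random samples on represented spaces

We follow [4, 16] for represented spaces. Throughout, $\mathbf X$ is a non-empty represented space, equipped with the topology induced by its representation, which we assume to be $T_0$. The colours are $\mathbf k=\{0,\dots,k-1\}$ with $k\ge2$, and $\bot$ denotes divergence.

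A *sample* is a sequence $S=((x_1,y_1),\dots,(x_n,y_n))$ in $\mathbf X\times\mathbf k$. Its length is $|S|$ and its empirical measure is $\hat S$. A *rule* $L$ assigns a value $L(S)(x)\in\mathbf k_\bot$ to each sample and point. It is *symmetric* if it ignores the order of $S$. It is a *learner* if it belongs to the space $\mathcal C((\mathbf X\times\mathbf k)^*,\mathcal C(\mathbf X,\mathbf k_\bot))$ of [4], that is, if it is computable relative to some oracle.

A *distribution* is a Borel probability measure $P$ on $\mathbf X\times\mathbf k$. We write $\mu$ for its marginal on $\mathbf X$, and $\eta_i(x)$ for the conditional probability of colour $i$ given $x$. A colour is *optimal* at $x$ if it maximises $\eta_i(x)$, and $x$ is *tied* if several colours are optimal there.

Unless stated otherwise, $S\sim P^n$ and $x\sim\mu$ are independent. *With high probability* (w.h.p.) means with probability tending to $1$ as $n\to\infty$, for fixed $P$.

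**Definition 1.** A rule $L$ is *consistent* if, for every distribution, w.h.p. $L(S)(x)$ is an optimal colour at $x$.

Equivalently, its probability of error tends to the Bayes error $R_P^*=1-\mathbb E\max_i\eta_i(x)$.

**Definition 2.** An *$N$-extension* of $S$ is a sample obtained by inserting at most $N$ labelled points into $S$. A rule $L$ is *$N$-robust* at $(S,x)$ if $L(S')(x)=L(S)(x)\ne\bot$ for all $N$-extensions $S'$ of $S$. We put
$$\operatorname{fail}_n(L,P,N)=\Pr[L\text{ is not $N$-robust at }(S,x)].$$
A *budget* is a function $N:\mathbb N\to[0,\infty)$. A rule *affords* $N$ if it is consistent and $\operatorname{fail}_n(L,P,N(n))\to0$ for every $P$.

In [4] the new points are appended. We allow them anywhere, so that a learner cannot defend itself by ignoring the end of its input. For symmetric learners the two conventions agree, and $1$-robustness is exactly the condition under which robustPoint answers $1$. On a computably compact space, $N$-robustness for $N\in\mathbb N$ is semidecidable by the argument in [4, Section 4], applied to each of the finitely many insertion patterns.

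The following axioms are due to Viglino [21].

**Definition 3.** A space is $\overline T_m$ if for any points $a\ne b$ there are open sets $U_1,\dots,U_m$ with $a\in U_1$, $\overline{U_j}\subseteq U_{j+1}$ for $j<m$, and $b\notin\overline{U_m}$. We call it *chain-separated* if it is $\overline T_m$ for every $m\geq1$.

The axiom $\overline T_1$ is Hausdorffness. If continuous real-valued functions separate points, as they do in metrizable spaces, then the space is chain-separated.

### Some technical facts

We need three basic properties of represented spaces.

- **(F1)** Suppose that for each sequence of labels and each colour $i$, the set of $(x_1,\dots,x_n,x)$ with $L(S)(x)=i$ is open in the product topology. Then $L$ is a learner.
- **(F2)** Let $S(z)$ be a sample in which some points equal the variable $z$ and everything else is fixed. For a learner $L$, a point $a$ and a colour $i$, the set $\{z\mid L(S(z))(a)=i\}$ is open.
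- **(F3)** As a continuous image of a subspace of $\mathbb N^{\mathbb N}$, the space $\mathbf X$ has a countable network. Hence it is separable, it is countable if discrete, and its compact Hausdorff subspaces are metrizable [7].

Neighbourhoods of $(S,x)$ always refer to the product topology, with the labels fixed. Probabilities of failure are understood as outer probabilities. This causes no difficulty: our positive results bound failure by measurable events, and our negative results only use countable sums of point masses, where we calculate by summation. For such a sum we write $P(a,i)$ for the weight of $(a,i)$. By $T_0$, the optimal colours at a point $a$ of positive weight are those maximising $P(a,i)$.

Besides elementary probability theory, we use two classical inequalities.

- **Harper's inequality [12].** If $A\subseteq\{0,1\}^n$ is at least as large as a Hamming ball of radius $r\ge0$, then its $j$-neighbourhood is at least as large as a Hamming ball of radius $r+j$.
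- **The Efron–Stein inequality [6].** Let $W$ have independent coordinates, and obtain $W^{(j)}$ by resampling the $j$-th one. For bounded measurable $f$, we have $\operatorname{Var}f(W)\le\frac12\sum_j\mathbb E(f(W)-f(W^{(j)}))^2$.

## 3 Robust learners and their limits

Our main results are the following.

**Theorem 4.** *Let $\mathbf X$ be metrizable or $\sigma$-compact.*

1. *If $\mathbf X$ is not chain-separated, no learner is consistent.*
2. *If $\mathbf X$ is chain-separated but not discrete, some learner affords $N$ iff $N(n)=o(\sqrt n)$.*
3. *If $\mathbf X$ is discrete, some learner affords $N$ iff $N(n)=o(n)$.*

*The learners can be chosen symmetric. In case 2, one learner affords all budgets $o(\sqrt n)$, and it is computable if $\mathbf X$ is a computable metric space.*

**Theorem 5.** *Let $\mathbf X$ be as in case 2, and let $k=2$. Every consistent learner $L$ satisfies*
$$\sup_P\ \limsup_{n\to\infty}\ \operatorname{fail}_n(L,P,c\sqrt n)\ \ge\ 2\Phi(c)-1\qquad\text{for all }c>0.$$
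*There is a consistent learner attaining equality for all $c$ simultaneously. It is computable if $\mathbf X$ is a computable metric space.*

**Theorem 6.** *On a metrizable $\mathbf X$, some Borel rule affords $N$ iff $N(n)=o(n)$.*

The rest of this section proves the negative parts. They need neither metrizability nor $\sigma$-compactness.

### The linear limit

**Lemma 7.** *Suppose that $S$ and $S'$ have the same length and differ in at most $N$ positions. If $L$ is $N$-robust at both $(S,x)$ and $(S',x)$, then $L(S)(x)=L(S')(x)$.*

*Proof.* Writing down both entries wherever $S$ and $S'$ differ gives a common $N$-extension. ∎

**Proposition 8.** *If a rule affords $N$, then $N(n)=o(n)$.*

*Proof.* Suppose that $N(n)\ge cn$ infinitely often, where $0<c\le1$. Consider the two distributions on $\{a\}\times\{0,1\}$ giving colour $1$ probability $\frac12\pm\frac c4$. Their samples can be coupled to differ at each position independently with probability $c/2$. So w.h.p. they differ in at most $cn$ positions. Also w.h.p., the rule is $N(n)$-robust at both, with different colours. This contradicts Lemma 7. ∎

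### From pointwise to uniform guarantees

Consistency comes with no rate of convergence. Baire's theorem recovers enough uniformity for our purposes, namely under small perturbations that preserve a tie.

Fix $a\in\mathbf X$ and $t\in(0,1)$. Let $\mathcal M_t$ consist of the countable convex combinations $P$ of point masses on $\mathbf X\times\{0,1\}$ such that
$$P(a,0)=P(a,1)\ge(1-t)/2.$$

**Lemma 9.** *Let $I\subseteq\mathbb N$ be infinite, and let $E_n$ be sets of samples of length $n$. Suppose that $\limsup_{n\in I}P^n(E_n)<q$ for every $P\in\mathcal M_t$.*

*Then there are $P_0\in\mathcal M_t$, $u\in(0,1)$ and $n_0$ with the following property. For every finitely supported distribution $Q$ on $(\mathbf X\setminus\{a\})\times\{0,1\}$, the mixture $P=(1-u)P_0+uQ$ lies in $\mathcal M_t$ and satisfies $P^n(E_n)\le q$ for all $n\in I$ with $n\ge n_0$.*

*Proof.* The set $\mathcal M_t$ is closed in $\ell^1(\mathbf X\times\{0,1\})$, hence complete. Each map $P\mapsto P^n(E_n)$ is Lipschitz. The closed sets
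$$\{P\in\mathcal M_t\mid P^n(E_n)\le q\text{ for all }n\in I,\ n\ge n_0\},\qquad n_0\in\mathbb N,$$
cover $\mathcal M_t$, so one of them has an interior point $P_0$. We can assume $P_0(a,0)>(1-t)/2$, as this holds on a dense subset. For small $u$, all the mixtures then lie in $\mathcal M_t$, and they are within distance $2u$ of $P_0$. ∎

### Consistency forces separation

**Proposition 10.** *If $\mathbf X$ admits a consistent learner, it is chain-separated.*

*Proof.* Let $L$ be a consistent learner, $a\ne b$ and $m\ge1$. Put $\epsilon=1/(3m+3)$ and $E_n=\{S\mid L(S)(a)\notin\{0,1\}\}$. Consistency gives $P^n(E_n)\to0$ on $\mathcal M_{1/2}$. Take $P_0,u,n_0$ from Lemma 9 with $q=\epsilon$, and set
$$P_{z,z'}=(1-u)P_0+\tfrac u2\big(\delta_{(z,0)}+\delta_{(z',1)}\big),\qquad p_i(z,z')=P_{z,z'}^n[L(S)(a)=i].$$
The only optimal colour at $a$ is $0$ under $P_{a,b}$, and $1$ under $P_{b,a}$. So we can fix $n\ge n_0$ with $p_0(a,b)\ge1-\epsilon$ and $p_1(b,a)\ge1-\epsilon$. At all pairs $(z,b)$ and $(b,z)$ we then have
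$$1-\epsilon\le p_0+p_1\le1,$$
by Lemma 9 if $z\ne a$, and by the choice of $n$ if $z=a$.

By (F2), as a function of either variable, $p_i$ is a countable non-negative combination of indicators of open sets. It is thus lower semicontinuous in each variable. Define
$$f(z)=p_0(z,b)+p_1(b,z),\qquad g(z)=2-p_1(z,b)-p_0(b,z).$$
Then $f$ is lower semicontinuous, $g$ is upper semicontinuous, and $f\le g\le f+2\epsilon$. Moreover, $f(a)\ge2-2\epsilon$ and $f(b)\le1$.

The open sets $U_j=\{f>2-3j\epsilon\}$ satisfy $a\in U_1$ and
$$\overline{U_j}\subseteq\{g\ge2-3j\epsilon\}\subseteq U_{j+1}.$$
Since $U_{m+1}=\{f>1\}$ omits $b$, so does $\overline{U_m}$. ∎

### The square-root limit

For small $t$, a sample from $P\in\mathcal M_t$ consists mostly of fair coin tosses. We first show that it nearly obeys their isoperimetric inequality, whatever the rest of $P$ is.

**Lemma 11.** *Let $0<\rho<\min\{1,c/2\}$, $t=\rho^3$ and $P\in\mathcal M_t$. If two sets $A,B$ of samples of length $n$ have Hamming distance at least $c\sqrt n$, then*
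$$\min\{P^n(A),P^n(B)\}\le\Phi(2\rho-c)+\rho+o(1),$$
*where the error term is independent of $P$, $A$ and $B$.*

*Proof.* Assume $A\ne\emptyset$, and write $P=\frac{1-t}2(\delta_{(a,0)}+\delta_{(a,1)})+tQ$. Let $\xi$ be uniform on $\{0,1\}^n$. Independently, let each $W_j$ be a blank symbol with probability $1-t$, and drawn from $Q$ otherwise. We generate $S\sim P^n$ by taking $(a,\xi_j)$ as the $j$-th entry if $W_j$ is blank, and $W_j$ if it is not.

Let $f(\xi,W)$ be the Hamming distance from $S$ to $A$, and let $g(\xi)=\mathbb E_Wf(\xi,W)$. The function $g$ is $1$-Lipschitz on the cube. Resampling $W_j$ changes it with probability at most $2t$, and changes $f$ by at most $1$. So Efron–Stein gives $\operatorname{Var}_Wf(\xi,W)\le tn$, and Chebyshev's inequality gives
$$\Pr[|f-g|>\rho\sqrt n]\le\rho.$$
Consequently, the sets $A'=\{g\le\rho\sqrt n\}$ and $B'=\{g\ge(c-\rho)\sqrt n\}$ have uniform measure at least $P^n(A)-\rho$ and $P^n(B)-\rho$ respectively. Their distance is at least $(c-2\rho)\sqrt n$.

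Let $j$ be the largest integer with $2j<(c-2\rho)\sqrt n$. The $j$-neighbourhoods of $A'$ and $B'$ are disjoint, so one of them has measure at most $\frac12$. For large $n$, Harper's inequality shows that the corresponding set is smaller than a ball of radius $\lfloor n/2\rfloor+1-j$. By the central limit theorem, the measure of that ball tends to $\Phi(2\rho-c)$. ∎

**Proposition 12.** *Let $L$ be a consistent learner on a non-discrete space, let $c>0$, and let $I\subseteq\mathbb N$ be infinite. Then*
$$\sup_P\ \limsup_{n\in I}\ \operatorname{fail}_n(L,P,c\sqrt n)\ge2\Phi(c)-1.$$

*Proof.* Let $q$ exceed the left-hand side. Choose a non-isolated point $a$, and $\rho,t$ as in Lemma 11. Let $E_n$ be the set of samples $S$ such that $L$ is not $c\sqrt n$-robust at $(S,a)$. For $P\in\mathcal M_t$ the query equals $a$ with probability at least $1-t$, so
$$\limsup_{n\in I}P^n(E_n)<q/(1-t).$$
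Take $P_0,u,n_0$ from Lemma 9. For $z\in\mathbf X$ and $r\in[0,1]$, put
$$P_{z,r}=(1-u)P_0+u\big((1-r)\delta_{(z,0)}+r\delta_{(z,1)}\big).$$
For every sufficiently large $n\in I$, consistency implies that $z=a$ satisfies
$$P_{z,0}^n[L(S)(a)=0]>1-t,\qquad P_{z,1}^n[L(S)(a)=1]>1-t.\tag{1}$$
Fix such an $n\ge n_0$. By (F2), the set of $z$ satisfying (1) is open, so it contains some $z\ne a$. Fix this $z$. The point $a$ is now tied under every $P_{z,r}$, and the bound of Lemma 9 applies to all of these distributions.

Split the complement of $E_n$ into the set $A$ where $L(S)(a)=0$ and the remainder $B$. By Lemma 7, their distance exceeds $c\sqrt n$. The functions $\alpha(r)=P_{z,r}^n(A)$ and $\beta(r)=P_{z,r}^n(B)$ are continuous, and (1) gives $\beta(0)<t$ and $\alpha(1)<t$. Thus $\alpha-\beta$ starts above $-t$ and ends below $t$, so $|\alpha(r)-\beta(r)|<t$ for some $r$. For this $r$, Lemma 11 yields
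$$1-\frac q{1-t}\le\alpha(r)+\beta(r)\le2\Phi(2\rho-c)+2\rho+t+o(1).$$
Letting $n\to\infty$ in $I$, and then $\rho\to0$, we obtain $q\ge1-2\Phi(-c)=2\Phi(c)-1$. ∎

## 4 Building robust learners

In this section, $\mathbf X$ is either metrizable, or $\sigma$-compact and chain-separated. We first learn class scores that are stable under a given sublinear budget. We then turn the scores into a colour using a threshold. The different learners come from different choices of threshold.

### 4.1 Stable class scores

Let $\Delta$ be the set of probability vectors on $\mathbf k$, with the $\ell^1$-norm. A *score* is a Borel map $h:\mathbf X\to\Delta$. Its risk is $R_P(h)=\int(1-h_y(x))\,dP(x,y)$, so that
$$R_P(h)-R_P^*=\mathbb E\sum_ih_i(x)\big(\max_j\eta_j(x)-\eta_i(x)\big).\tag{2}$$
A map $h$ has *oscillation at most $\epsilon$* if every point $x$ has a neighbourhood on which $\|h-h(x)\|\le\epsilon$. We need this substitute for continuity because our spaces may carry no non-constant continuous scores (Example 22).

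**Lemma 13.** *There are scores $h^{m,l}$, for $1\le l\le m$, of oscillation at most $m^{-2}$, such that for every $P$,*
$$\min_{l\le m}R_P(h^{m,l})\to R_P^*\qquad(m\to\infty).$$
*If $\mathbf X$ is metrizable, we can take $h^{m,l}=h^l$ continuous and independent of $m$. If it is a computable metric space, the sequence $(h^l)$ is computable.*

*Proof.* Given $P$ and $\epsilon>0$, we write $D_0,\dots,D_{k-1}$ for a Borel partition of $\mathbf X$ such that $i$ is optimal on $D_i$.

*The metric case.* Truncate the metric $d$ at $1$, put $d(x,\emptyset)=1$, and fix a dense sequence. Let $(h^l)$ list the scores
$$h_i(x)=\frac{e^{-\beta d(x,F_i)}}{\sum_je^{-\beta d(x,F_j)}},$$
where $\beta\in\mathbb N$ and the $F_i$ are finite sets of points from the dense sequence.

By regularity there are closed sets $C_i\subseteq D_i$ of total measure greater than $1-\epsilon$. For small $\rho>0$, this remains true after discarding the points closer than $3\rho$ to another $C_j$. Choose finitely many $\rho$-balls meeting $C_i$, with centres $F_i$ in the dense sequence, so that the covered parts of the $C_i$ still have total measure greater than $1-\epsilon$. A covered point $x\in C_i$ has $d(x,F_i)<\rho$ and $d(x,F_j)\ge2\rho$ for $j\ne i$. For large $\beta$, the excess risk (2) is therefore below $2\epsilon$.

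*The $\sigma$-compact case.* By (F3), $\mathbf X$ is an increasing union of compact metrizable sets $K_r$. Fix a metric and a countable dense set in each $K_r$, and let $\mathcal F$ be the countable family of finite unions of the resulting closed balls of rational radius. List all $k$-tuples of pairwise disjoint members of $\mathcal F$ as $(C_0^l,\dots,C_{k-1}^l)$.

For large $r$ there are compact sets $C_i\subseteq D_i\cap K_r$ of total measure greater than $1-\epsilon$. They are contained in the components of some listed tuple. It therefore suffices to find, for each $l$, scores $h$ of arbitrarily small oscillation with $h_i=1$ on $C_i^l$ for all $i$.

Fix $M$. For $a\ne b$, take a chain $U_1,\dots,U_M$ as in Definition 3. The Borel function $\frac1M\sum_j1_{U_j}$ equals $1$ near $a$ and $0$ near $b$. The boundaries of the $U_j$ are pairwise disjoint, so its oscillation is at most $1/M$. Finite minima and maxima preserve this bound.

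Given disjoint compact sets $C,C'$ and $a\in C$, a minimum over finitely many $b\in C'$ equals $1$ near $a$ and $0$ on $C'$. A maximum of such minima, over finitely many $a$, equals $1$ on $C$ and $0$ on $C'$. We thus obtain functions $\phi_i:\mathbf X\to[0,1]$, of oscillation at most $1/M$, that equal $1$ on $C_i^l$ and $0$ on the other components.

Put $\psi_{-1}=0$, $\psi_{k-1}=1$, and $\psi_i=\max_{j\le i}\phi_j$ in between. Then $h_i=\psi_i-\psi_{i-1}$ defines a suitable score of oscillation at most $2k/M$. ∎

A *schedule* for a budget $N(n)=o(n)$ is an unbounded function $\kappa$ on the positive integers with
$$\kappa(1)=1,\qquad 0\le\kappa(n+1)-\kappa(n)\le1/n,\qquad \kappa(n)N(n)/n\to0.$$
In particular, $\kappa(n)=O(\log n)$. Arbitrarily slow schedules exist: take a sufficiently slow non-decreasing unbounded $G\ge1$, and let $\kappa(n+1)=\min\{\kappa(n)+1/n,G(n+1)\}$. The function $1+\ln n$ is a schedule for every budget $O(\sqrt n)$.

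Given a schedule and a distribution $Q$, define
$$g_m^Q=\frac{\sum_{l\le m}e^{-mR_Q(h^{m,l})}\,h^{m,l}}{\sum_{l\le m}e^{-mR_Q(h^{m,l})}},\qquad s_n^Q=\sum_{m\ge1}\max\{0,1-|m-\kappa(n)|\}\,g_m^Q.$$
The second formula interpolates between consecutive values of $m$, which matters because insertions change the sample size. The score learned from a non-empty sample is $s(S,x)=s_{|S|}^{\hat S}(x)$.

**Lemma 14.** *Let $\kappa$ be a schedule for $N$, and fix $P$ and $\gamma>0$. W.h.p. the following hold.*

1. *The vector $s_n^P(x)$ gives total weight at most $\gamma$ to the colours that are not optimal at $x$.*
2. *For every $N(n)$-extension $S'$ of $S$, the pair $(S',x)$ has a neighbourhood on which $s$ is within $\gamma$ of $s_n^P(x)$.*

*Proof.* 1. Write $r_l=R_P(h^{m,l})$, and let $H\le\ln m$ be the entropy of the weights defining $g_m^P$. Then
$$R_P(g_m^P)=-\frac1m\ln\sum_le^{-mr_l}+\frac Hm\le\min_lr_l+\frac{\ln m}m.$$
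So $R_P(s_n^P)\to R_P^*$ by Lemma 13. The claim follows from (2), where each non-optimal colour has a strictly positive coefficient that is independent of $n$.

2. For large $n$, only indices $m$ with $|m-\kappa(n)|<2$ occur, and these involve $O(\log n)$ scores. By Chebyshev's inequality and a union bound, w.h.p. all their empirical risks are within $n^{-1/4}$ of their true risks.

Passing to $S'$ changes each empirical risk by at most $N(n)/n$. Moving within a sufficiently small neighbourhood of $(S',x)$ changes each empirical risk, and each value $h^{m,l}(x)$, by at most $m^{-2}$. The exponential weights therefore differ from those of $g_m^P$ by factors between $e^{-2m\zeta}$ and $e^{2m\zeta}$, where
$$\zeta=n^{-1/4}+N(n)/n+m^{-2}.$$
We have $m\zeta\to0$. Finally, each interpolation coefficient changes by at most $\kappa(|S'|)-\kappa(n)\le N(n)/n$. All these bounds are uniform in $S'$ and $x$. ∎

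### 4.2 Choosing the threshold

For $p\in\Delta$, put $v_i(p)=p_0+\dots+p_i$ and $v_{-1}(p)=0$. We call $v_0(p),\dots,v_{k-2}(p)$ the *cut points* of $p$. Let $\operatorname{round}(p,\theta)=i$ if $v_{i-1}(p)<\theta<v_i(p)$, and $\bot$ if there is no such $i$.

A *threshold* is a Borel function $\theta(S,x)$ with values in $[\frac14,\frac34]$. It defines a rule $L_\theta$ by
$$L_\theta(S)(x)=i\iff\operatorname{round}\big(s(\tilde S,\tilde x),\theta(S,x)\big)=i\ \text{ for all }(\tilde S,\tilde x)\text{ in some neighbourhood of }(S,x).$$
In all other cases, including the empty sample, the value is $\bot$.

If $\theta$ depends only on the labels, then $L_\theta$ is a learner by (F1). If $\mathbf X$ is metrizable, then $s$ is continuous and simply $L_\theta=\operatorname{round}(s,\theta)$. This is a Borel rule, and a learner whenever $\theta$ is continuous. On a computable metric space it is computable whenever $\kappa$ and $\theta$ are, since strict inequalities are semidecidable.

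**Lemma 15.** *Let $\kappa$ be a schedule for $N$, and fix $P$ and $0<\gamma<\frac18$. Call a number* clear *if its distance from every cut point of $s_n^P(x)$ exceeds $\gamma$. W.h.p. the following hold.*

1. *If $J\subseteq[\frac14,\frac34]$ is an interval of clear numbers, then $L_\theta(S')(x)$ is the same optimal colour for all $N(n)$-extensions $S'$ of $S$ with $\theta(S',x)\in J$.*
2. *If $x$ is not tied, all numbers in $[\frac14,\frac34]$ are clear.*

*Proof.* Assume the conclusions of Lemma 14, and put $p=s_n^P(x)$.

1. The interval $J$ lies in $(v_{i-1}(p)+\gamma,\,v_i(p)-\gamma)$ for a single $i$. Near $(S',x)$, the cut points of $s$ are within $\gamma$ of those of $p$, so the answer is $i$. As $p_i>2\gamma$, this colour is optimal.
2. The unique optimal colour has weight at least $1-\gamma$, so all cut points lie in $[0,\gamma]\cup[1-\gamma,1]$. ∎

In particular, the constant threshold $\frac12$ handles any given sublinear budget on distributions without ties. At tied points, we need a threshold that is unlikely to fall near a cut point, yet hardly moves under insertions.

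Let $w(u)=\frac12+\frac14\sin u$. For any $v$, the set $\{u\in[0,2\pi]\mid|w(u)-v|\le\gamma\}$ consists of at most three intervals. Let $\omega(\gamma)$ be the supremum of its measure over all $v$. Then $\omega(\gamma)\to0$ as $\gamma\to0$.

#### Using the noise in the labels

If there are ties, the labels are noisy, and this noise can break the ties.

**Proposition 16.** *Let $\kappa(n)=1+\ln n$, $Z(S)=\sum_jy_j/\sqrt{|S|}$ and $\theta=w(Z)$. The symmetric learner $L_\theta$ affords every budget $N(n)=o(\sqrt n)$.*

*Proof.* By Lemma 15 we may assume that the tied points have positive measure. The label then has variance $\sigma^2>0$.

Inserting $j$ points raises the sum of the labels by at most $kj$, and lowers the factor $n^{-1/2}$ by at most $jn^{-3/2}$. Thus $Z$ moves by at most $kj/\sqrt n$ in either direction. For large $n$, the thresholds of all $N(n)$-extensions are therefore within $\gamma$ of $\theta(S)$. By Lemma 15, it remains to bound the probability that $\theta(S)$ is within $2\gamma$ of a cut point of $s_n^P(x)$.

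These cut points are independent of $S$. The law of $Z-\mathbb EZ$ tends to $\mathcal N(0,\sigma^2)$, uniformly over intervals. Restricting to $|Z-\mathbb EZ|\le\pi M$, which covers $M$ periods of $w$, we see that the upper limit of the probability is at most
$$2\Phi(-\pi M/\sigma)+(k-1)M\omega(2\gamma)/\sigma.$$
Let $\gamma\to0$, and then $M\to\infty$. This proves both consistency and robustness. ∎

#### Reaching the exact constant

The sine was needed because $\mathbb EZ$ is unknown. Comparing the two halves of the sample removes this drift and allows a monotone threshold.

**Proposition 17.** *Let $k=2$, $\kappa(n)=1+\ln n$ and $\vartheta(u)=\frac12+\frac14\tanh u$. With $e_j=2y_j-1$, put*
$$D(S)=\sum_{j\le|S|/2}e_j-\sum_{j>|S|/2}e_j,\qquad Z(S)=\frac{D(S)}{\sqrt{|S|}},\qquad\theta=\vartheta(Z).$$
*Then $L_\theta$ is consistent, and $\limsup_n\operatorname{fail}_n(L_\theta,P,c\sqrt n)\le2\Phi(c)-1$ for all $P$ and $c\geq0$.*

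*Proof.* We bound the probability of the *bad event* that $L_\theta$ is not $c\sqrt n$-robust with an optimal colour. The case $c=0$ then gives consistency.

Let $\alpha$ be the measure of the tied points, and assume $\alpha>0$, as otherwise Lemma 15 suffices. Put $\tau=\mathbb Ee_1$. Tied points contribute nothing to $\tau$, so $\alpha\le1-|\tau|$. Replacing each $e_j$ by $e_j-\tau$ changes $D$ by at most $1$, on any sample. Hence $Z(S)$ converges in law to $\mathcal N(0,\sigma^2)$, where $\sigma^2=1-\tau^2>0$.

Consider a $c\sqrt n$-extension $S'$. After this centring, each new entry contributes at most $1+|\tau|$ in absolute value. The old entries that change halves form a block of length at most $c\sqrt n$ next to the midpoint of $S$. By Kolmogorov's maximal inequality, with probability at least $1-2cn^{-1/6}$, the centred sums over all such blocks have absolute value at most $n^{1/3}$. In that case
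$$|D(S')-D(S)|\le b\sqrt n+2n^{1/3}+2,\qquad\text{where }b=(1+|\tau|)c.$$
Since $|S'|/n\to1$ and $Z(S)$ is bounded in probability, w.h.p. all extensions satisfy $|Z(S')-Z(S)|\le b+\gamma$.

Let $v$ be the single cut point of $s_n^P(x)$. By Lemma 15, up to vanishing probability, the bad event requires that $x$ is tied and that $Z(S)$ lies in
$$H=\{u\mid\vartheta(u-b-\gamma)-\gamma\le v\le\vartheta(u+b+\gamma)+\gamma\}.$$
For $u<u'$ in $H\cap[-M,M]$ we have $\vartheta(u'-b-\gamma)-\vartheta(u+b+\gamma)\le2\gamma$. The mean value theorem gives
$$u'-u\le2b+2\gamma+2\gamma/\vartheta'(M).$$
Among intervals of a given length, the centred one has the largest $\mathcal N(0,\sigma^2)$-measure. We use the independence of $S$ and $x$, and let $n\to\infty$, $\gamma\to0$ and $M\to\infty$, in this order. The upper limit of the probability of the bad event is then at most $\alpha\,(2\Phi(b/\sigma)-1)$.

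The function $2\Phi-1$ is concave on $[0,\infty)$ and vanishes at $0$, and $(1+|\tau|)/\sigma\ge1$. Therefore
$$\alpha\,(2\Phi(b/\sigma)-1)\le(1-|\tau|)\frac{1+|\tau|}{\sigma}(2\Phi(c)-1)=\sigma\,(2\Phi(c)-1)\le2\Phi(c)-1.\qquad∎$$

#### Using equality

A rule that recognises exact copies of the query point can break ties with a small fixed bias. For $N(n)=o(n)$, put
$$\epsilon(n)=n^{-1/4}+\sup_{n'\ge n/2}\sqrt{N(n')/n'}.$$
The *counting rule* returns the least $i$ maximising $\hat S(x,i)+i\,\epsilon(|S|)$.

**Proposition 18.** *At each atom $x$ of $\mu$, w.h.p. the counting rule is $N(n)$-robust with an optimal colour. On a discrete space, it is a symmetric learner affording $N$.*

*Proof.* W.h.p., all $N(n)$-extensions $S'$ and all colours $i$ satisfy
$$|\hat S'(x,i)-P(x,i)|\le n^{-1/3}+N(n)/n=o(\epsilon(2n)).$$
For large $n$ we have $\epsilon(2n)\le\epsilon(|S'|)\le\epsilon(n)$, and $\epsilon(n)\to0$. So the answer on every extension is the largest optimal colour. A discrete space is countable by (F3), so almost every query is an atom. Every rule on it is a learner by (F1). ∎

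Away from the atoms, the query point itself supplies the randomness.

**Proposition 19.** *On a metrizable space, every budget $N(n)=o(n)$ is afforded by a symmetric Borel rule.*

*Proof.* Let $B_1,B_2,\dots$ list a countable base together with all sets $\{x\mid v_i(h^l(x))>q\}$, for $q\in\mathbb Q$. Then $\iota(x)=\sum_j3^{-j}1_{B_j}(x)$ is a Borel injection into $\mathbb R$. Choose a non-decreasing function $b$ such that the cut points of $h^1,\dots,h^m$ vary by at most $1/m$ on each cell of the partition generated by $B_1,\dots,B_{b(m)}$.

Fix a schedule $\lambda$ for $N$. Define $s$ using a second schedule $\kappa$ for $N$, so slow that $2^{b(\lceil\kappa(n)\rceil)}\le\lambda(n)$ for large $n$. Let $F(x)=\mu\{x'\mid\iota(x')<\iota(x)\}$, let $F_S$ be its empirical counterpart, and put
$$\theta(S,x)=w\big(\lambda(|S|)F_S(x)\big).$$
For every $N(n)$-extension $S'$,
$$|\lambda(|S'|)F_{S'}(x)-\lambda(n)F(x)|\le\frac{N(n)}n+\lambda(n)\Big(\frac{N(n)}n+|F_S(x)-F(x)|\Big),$$
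and w.h.p. this is at most $\gamma$. To apply Lemma 15 at non-atoms, we bound the measure of those non-atoms $x$ for which $w(\lambda(n)F(x))$ is within $2\gamma$ of a cut point of $s_n^P(x)$.

Consider the partition for $m=\lceil\kappa(n)\rceil$. For large $n$ it has at most $\lambda(n)$ cells. Each cut point of $s_n^P$ varies by at most $\gamma$ on each cell, because $s_n^P$ is a convex combination of $h^1,\dots,h^m$. The map $\iota$ sends distinct cells into disjoint intervals, so $F$ sends a cell $C$ into an interval of length $\mu(C)$.

For an independent $V$ uniform on $[0,1]$, the variable $F(x)+V\mu(\{x\})$ is uniform on $[0,1]$. Thus the image under $F$ of the non-atomic part of $\mu$ is bounded above by Lebesgue measure. Counting periods of $w$, the measure in question is at most
$$(k-1)\,\omega(3\gamma)\sum_C\Big(\frac{\mu(C)}{2\pi}+\frac1{\lambda(n)}\Big)\le2k\,\omega(3\gamma).$$
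As $\gamma$ is arbitrary, w.h.p. either $x$ is an atom or $L_\theta$ is $N(n)$-robust with an optimal colour.

Our rule uses the counting rule if the relative frequency of $x$ in $S$ exceeds $\epsilon(|S|)$, and $L_\theta$ otherwise. At an atom, w.h.p. every extension takes the first branch, and Proposition 18 applies. A non-atom almost surely does not occur in $S$. Its relative frequency in any extension is then at most $N(n)/n$, so for large $n$ every extension takes the second branch. ∎

*Proof of Theorems 4, 5 and 6.* Case 1 of Theorem 4 is Proposition 10. In case 2, a budget that is not $o(\sqrt n)$ is at least $c\sqrt n$ on an infinite set, for some $c>0$. So Propositions 12 and 16 give the claim. Case 3 follows from Propositions 8 and 18.

Theorem 5 combines Propositions 12 and 17, and Theorem 6 combines Propositions 8 and 19. The computability claims hold because the schedules and thresholds in Propositions 16 and 17 are computable. ∎

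### 4.3 Keeping additions away from the query

A second test in [4, Section 4] only permits new points at distance at least $\varepsilon$ from the query. The training data are called *dense* at $x$ if all such additions of up to $N$ points give the same colour at $x$. This restriction removes the square-root limit, however small $\varepsilon$ is.

**Proposition 20.** *Let $\mathbf X$ be a metric space, $\varepsilon>0$ and $N(n)=o(n)$. There is a consistent symmetric learner such that, for every $P$, w.h.p. $S$ is dense at $x$ with parameters $N(n)$ and $\varepsilon$.*

*Proof.* Use a schedule for $N$, and put
$$K_j=\max\{0,\varepsilon-d(x,x_j)\},\qquad Z=\frac{\sum_jK_jy_j}{\sqrt{1+\sum_jK_j}},\qquad\theta=w(Z).$$
This threshold is continuous, and permitted additions do not change it. By Lemma 15, we only need to bound the probability that $x$ is tied and $\theta$ is not clear.

By separability, for almost every tied $x$ the open $\varepsilon$-ball around $x$ contains a set of tied points of positive measure. Fix such an $x$, and let $r=\mathbb E(K_1y_1)/(2\mathbb EK_1)$. By the central limit theorem and the delta method, $Z$ minus a deterministic sequence converges to a centred normal law with variance
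$$\frac{\operatorname{Var}(K_1(y_1-r))}{\mathbb EK_1}\ge\frac{\mathbb E\big[K_1^2\operatorname{Var}(y_1\mid x_1)\big]}{\mathbb EK_1}>0.$$
As in Proposition 16, this gives $\lim_{\gamma\to0}\limsup_n\Pr[\theta\text{ is not clear}\mid x]=0$. Fatou's lemma and bounded convergence let us integrate over $x$. ∎

### 4.4 Additional training data in the ML literature

Altering training data to affect a chosen query is known as *instance-targeted poisoning*. Gao, Karbasi and Mahmoody [8] showed that sublinear budgets are compatible with certified PAC learning in the realisable setting, and that linear budgets in general are not.

With noisy labels, Hanneke et al. [11] showed that an attack can essentially double the optimal error of any deterministic learner. Proposition 12 borrows their combination of concentration and an intermediate value argument. That obstruction already occurs on a one-point space, where Theorem 4 shows that each fixed distribution permits any sublinear budget. What makes the obstruction persist for a fixed distribution is continuity at a non-isolated point, used together with Lemma 9. For an earlier use of topology to decide what samples can settle in the limit, see Dembo and Peres [5].

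Chornomaz, Koren, Moran and Waknine [3] obtain nearly optimal excess errors for randomised learners, including lower bounds for a fixed distribution and a linear budget. They use exponential weights, as in differential privacy [15], and couple the predictions on different samples through public randomness. Random thresholds also appear in reproducible learning [13]. Section 4 builds on these ideas, but our learners have no random seed and must extract one continuously from the data under attack. The split in Proposition 19 resembles Blanc's observation [2] that randomised hypotheses can be rounded to deterministic ones in the absence of heavy points.

Universal consistency goes back to Stone [20]. Hanneke, Kontorovich, Sabato and Weiss [10] characterise the metric spaces admitting a consistent measurable rule, and these include all separable ones. Ackerman et al. [1] study computable PAC learning on computable metric spaces. Soloveichik [18] shows that computability can increase sample complexity on a discrete domain. The price of computability found here is of a different kind, as it persists relative to every oracle.

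## 5 Reflections on the role of the space

**Scope.** Represented spaces are Lindelöf, so the locally compact ones are $\sigma$-compact. CoPolish spaces are $\sigma$-compact too. Theorem 4 therefore covers the metric, compact, locally compact and coPolish spaces discussed in [4, Section 5].

**Discreteness.** One limit point suffices to lower the affordable budget. It is $o(n)$ on $\{1/j\mid j\ge1\}$, and drops to $o(\sqrt n)$ when we add $0$. The counting rule still reaches $o(n)$ on the larger space, but its equality test is no longer continuous.

**Hausdorffness.** For countably based spaces, [4, Section 5] identifies Hausdorffness with the existence of classifiers separating any two points. Learning requires more.

**Example 21.** The Golomb space [9] consists of the positive integers, with the progressions $a+b\mathbb N$ for coprime $a,b$ as a base. It is countably based and Hausdorff, and we give it its standard representation. By the Chinese remainder theorem, the closure of $a+b\mathbb N$ contains all positive multiples of $b$. Any two non-empty open sets thus have intersecting closures, so the space is not $\overline T_2$. It admits no consistent learner.

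**Real-valued features.** One might expect learning to require continuous real-valued features that separate points. It does not.

**Example 22.** Roy's lattice space [17], [19, Example 126] consists of disjoint dense sets $Q_0,Q_1,\ldots\subseteq\mathbb Q$, called rows, and a point $\infty$. Its basic neighbourhoods are as follows.

- For a point in an even row, take an interval around it within that row.
- For a point in an odd row, take an interval around it within that row and the two adjacent rows.
- For $\infty$, take $\infty$ together with all rows from some even row onwards.

This space is countably based, countable and connected. Every continuous real-valued function on it is therefore constant.

It is nevertheless chain-separated. Definition 3 is symmetric in $a$ and $b$, by taking complements of closures in reverse order, so we may assume $a\in Q_r$. Let $J$ be an interval with irrational endpoints that contains $a$ but not $b$. The sets
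$$U_j=J\cap(Q_0\cup\dots\cup Q_{2(r+j)})$$
are open, and taking the closure of $U_j$ only adds points of $J$ in the next row. They form the required chains. By Theorem 4, Roy's space admits a consistent learner, and it allows the same budgets as the real line.

## 6 Future work

Proposition 10 holds for all represented $T_0$ spaces, but our converse uses metrizability or $\sigma$-compactness. We do not know whether chain-separation suffices in general.

The learner attaining the constant in Theorem 5 uses the order of its sample. We have not determined the optimal constant for symmetric learners, nor for more than two colours, although Proposition 12 gives a lower bound in both cases. For more colours, the natural tool would be an isoperimetric inequality for partitions into several parts, in the spirit of [14].

Finally, Proposition 19 uses discontinuous operations freely. It would be interesting to find the weakest operation, in the sense of Weihrauch reducibility, that takes a learner on $[0,1]$ past the square-root limit.

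## References

1. N. Ackerman, J. Asilis, J. Di, C. Freer and J.-B. Tristan. On computable learning of continuous features. arXiv:2111.14630, 2021.
2. G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.
3. B. Chornomaz, Y. Koren, S. Moran and T. Waknine. Agnostic learning under targeted poisoning: optimal rates and the role of randomness. arXiv:2506.03075, 2025.
4. T. Crook, J. Morgan, A. Pauly and M. Roggenbach. A computability perspective on (verified) machine learning. arXiv:2102.06585, 2021.
5. A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics* 22, 1994.
6. B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics* 9, 1981. The form used here is from J. M. Steele, An Efron–Stein inequality for nonsymmetric statistics, *Annals of Statistics* 14, 1986.
7. R. Engelking. *General Topology*. Heldermann, 1989.
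8. J. Gao, A. Karbasi and M. Mahmoody. Learning and certification under instance-targeted poisoning. *UAI*, 2021. arXiv:2105.08709.
9. S. W. Golomb. A connected topology for the integers. *American Mathematical Monthly* 66, 1959.
10. S. Hanneke, A. Kontorovich, S. Sabato and R. Weiss. Universal Bayes consistency in metric spaces. *Annals of Statistics* 49, 2021.
11. S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel and S. Moran. On optimal learning under targeted data poisoning. *NeurIPS*, 2022. arXiv:2210.02713.
12. L. H. Harper. Optimal numberings and isoperimetric problems on graphs. *Journal of Combinatorial Theory* 1, 1966.
13. R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.
14. E. Milman and J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. *Annals of Mathematics* 195, 2022.
15. F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
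16. A. Pauly. On the topological aspects of the theory of represented spaces. *Computability* 5, 2016.
17. P. Roy. A countable connected Urysohn space with a dispersion point. *Duke Mathematical Journal* 33, 1966.
18. D. Soloveichik. Statistical learning of arbitrary computable classifiers. arXiv:0806.3537, 2008.
19. L. A. Steen and J. A. Seebach. *Counterexamples in Topology*. Second edition, Springer, 1978.
20. C. J. Stone. Consistent nonparametric regression. *Annals of Statistics* 5, 1977.
21. G. Viglino. $\overline T_n$-spaces. *Kyungpook Mathematical Journal* 11, 1971.
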